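# Identifiable Tree-Structured HMMs Can Need Triply Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Song, Chen and Chaudhuri learn an HMM with tree-structured hidden states to accuracy $\epsilon$ from $O(\epsilon^{-2})$ samples, assuming a node-wise and a path-wise rank condition. We determine the cost of weakening the path-wise condition to identifiability. With $m\ge 900$ states and symbols per node and depth $d\ge3$, the worst-case exponent of $1/\epsilon$ rises from $2$ to $2^{m^{\Theta(d)}}$.

In our hard models every node is observed almost without noise, and the node-wise condition numbers are bounded independently of the size of the tree. We also show that one observation matrix can depend on the data of all its descendants, and that deciding identifiability is coNP-hard for a fixed number of states.

## 1 Introduction

In this paper, we study how far the assumptions behind spectral learning of tree-structured HMMs can be relaxed. These models describe chromatin marks in related cell types [5]. Each node of a known tree has a hidden sequence and an observed sequence. Its hidden state depends on its own previous state and on the current state of its parent.

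Zhang et al. [15] recover the parameters under two rank conditions, one on single nodes and one on root-to-node paths. For an ordinary HMM the first implies the second. On a tree the second is much stronger: it fails as soon as one combination of states along a path never occurs. It cannot simply be deleted, because a child that is a noisy copy of its parent can trade transition noise for observation noise. The most one can hope for is a guarantee for all *identifiable* models that satisfy the node-wise condition.

Here we show that any such guarantee needs a sample size triply exponential in the depth, even for constant accuracy and a constant number of states. This holds for every estimator, and both for independent triples and for one long sequence in the steady state. We also prove an upper bound on the exponent of $1/\epsilon$ that has the same form.

The lower bound uses three ideas. *Noise Cancellation* makes the data reveal only chosen combinations of the noise levels at a parent and its child. *Shared Registers* force the same noise levels to appear in several combinations, so that learning amounts to solving a system of equations. *Touring* lays a chain of squarings along a walk through the whole tree.

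### 1.1 Related Work

Spectral guarantees for nonsingular HMMs appear in [9, 13]. The closest earlier work is [15]. Mossel and Roch [13] also show that singular models encode noisy parity, which is a computational obstacle. Statistical lower bounds are known for nearly degenerate two-state HMMs [1] and for overcomplete HMMs [14]. For finite mixtures, the worst-case exponent is linear in the number of components [8]. Trees with a noisy observation at each node but no time dimension are studied in [6].

Inverting an observation matrix to restore conditional independence is a standard idea [12]. Polynomial systems are encoded in identification problems for linear causal models in [7], and the complexity of HMM identification is studied in [16]. Building squares from sums and reciprocals follows [2]. Chains of powers are the classical source of large Łojasiewicz exponents [11]. Our upper bound applies the quantifier elimination approach of [3] one tree level at a time.

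## 2 The Model

**Probabilistic Model.** Let $G$ be a known rooted tree with $D$ nodes, and let $\pi(u)$ be the parent of $u$. The depth $d$ is the largest number of nodes on a path from the root. We write $\Delta$ for the size of the largest subtree rooted at a child of the root.

An HMM with tree-structured hidden states (THS-HMM) $\mathcal H$ has states $z^u_t\in[m]$ and observations $x^u_t\in[n]$. Their joint law is the product of the factors
$$O^u=P(x^u_t\mid z^u_t),\qquad T^u=P(z^u_{t+1}\mid z^u_t,z^{\pi(u)}_{t+1}),\qquad W^u=P(z^u_1\mid z^{\pi(u)}_1),$$
with the parent omitted at the root. Let $P_{\mathcal H}$ be the law of the triple $(x_1,x_2,x_3)$ at all nodes. For a set of nodes $H$, let $P^{H,H}_{1,2}$ be the joint probability matrix of $x^H_1$ and $x^H_2$.

**Identifiability.** Using the operator norm and permutation matrices $\Pi$, put
$$\operatorname{dist}(\mathcal H,\tilde{\mathcal H})=\max_u\min_\Pi\|O^u-\tilde O^u\Pi\|.$$
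We call $\mathcal H$ *identifiable* if every $m$-state THS-HMM on $G$ with the same triple law is at distance zero from it. Observation matrices of rank $m$, together with $P_{\mathcal H}$, then determine the law of the hidden triple.

The *sample exponent* of $\mathcal H$ is the infimum of all $E$ with the following property. As $\epsilon\to0$, some test using $O(\epsilon^{-E})$ independent triples accepts $\mathcal H$ and rejects every model at distance more than $\epsilon$, each with probability at least $3/4$.

**Background on Spectral Learning.** The sample bound of [15, Theorem 2] has order $\epsilon^{-2}$. Its constant is polynomial in $D$, $m$, the inverse of a path-wise singular value, and the inverses of
$$\sigma_1=\min_u\sigma_m(O^u),\qquad \sigma_2=\min_u\sigma_m(P^{u,u}_{1,2}),\qquad \pi_{\min}=\min_{u,i}P(z^u_2=i).$$

## 3 Construction

The usual way to make an HMM hard to learn is to make two states look alike, or to make one state rare. Either would make $\sigma_1$ or $\pi_{\min}$ small. We instead hide the noise levels of states that are easy to tell apart.

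**Noise Cancellation.** Fix a key $k\in\{\pm1\}$ and $0<\tau<\theta\le1$. Draw a sign $s$ with mean $\tau k/\theta$, and observe a sign $x$ with $\mathbb E[x\mid s]=\theta s$. Then $x$ has mean $\tau k$ for every $\theta$, and
$$\mathbb E[ws\mid x]=x+Fk,\qquad w=\frac{\theta(1-\tau^2)}{\theta^2-\tau^2},\qquad F=F_\tau(\theta)=\frac{\tau(1-\theta^2)}{\theta^2-\tau^2}.\tag{1}$$
Indeed, testing (1) against $1$ and $x$ gives the identities $w\tau/\theta=\tau+F$ and $w\theta=1+F\tau$.

If $v=\pi(u)$, a key stored in $z^v_t$ reaches $z^u_{t+1}$ by two routes, through $z^v_{t+1}$ and through $z^u_t$. When $u$ responds to a weighted sum of signs from both routes, the data reveal only a weighted sum of their values $F$.

Put $\tau_0=1-10^{-4}$. We parametrize $\theta\in[\tau_0,1]$ by $y$, where
$$y=\tfrac5{16}F_{1/2}(\theta)=\frac{5(1-\theta^2)}{8(4\theta^2-1)},\qquad\text{so that}\qquad \hat y:=\frac y{1+y}=\tfrac59F_{1/3}(\theta).\tag{2}$$
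This is a decreasing bijection onto an interval $[0,y_0]$ with $y_0>10^{-5}$. The value $y=0$ means no noise.

**Shared Registers.** Different hidden states have unrelated noise levels. To use one noise level in two equations, we must use the same states on two occasions. A *register* is a group of sixteen states that stores four signs and does not record the occasion. The neighbouring states will supply that information.

**Touring.** Since $y-\hat y=y^2/(1+y)$, one equation can essentially square a variable. Equations can carry a value up a tree edge as well as down. A depth-first tour therefore gives a number of squarings proportional to the size of the tree.

### 3.1 The Full Construction

Let $S=\{\pm1\}^4$, and let $\nu_\mu$ be the product law on $S$ with mean vector $\mu$. Products and quotients of vectors are taken coordinatewise.

A *system* is a finite simple graph whose vertices are called registers. Each register $\rho$ has four variables in $[0,y_0]$, which define $\theta_\rho\in[\tau_0,1]^4$ by (2). Each edge uses each of the eight variables at its ends either as $y$ or as $\hat y$. It carries eight linear forms in these quantities, possibly zero, with coefficients in $[-1,1]$. Let $\Phi(y)$ be the vector of values of all the forms.

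We give each register a *twin*, a new register with the same values that is adjacent only to it. The twin edge carries the four differences of corresponding variables, without hats, and four zero forms. The key set $K_e$ is $S$ for a twin edge and $\{\mathbf 1,-\mathbf 1\}$ for any other edge.

A *placement* assigns all registers to non-root nodes of $G$ so that the ends of each edge go to a parent and its child. Number the variables of an edge $1,\dots,4$ at the parent and $5,\dots,8$ at the child. By (2), its $h$-th form equals
$$\sum_{i=1}^8c_{hi}F_i,\qquad F_i=F_{\tau_i}(\theta_i),\quad \tau_i\in\{\tfrac12,\tfrac13\},\quad |c_{hi}|\le1.$$
Let $w_i\in(0,2]$ be the corresponding weights from (1).

There are two kinds of *task*. Each edge has a *test*, on the tree edge joining its registers. Each register has a *calibration*, on the tree edge entering its node. Suppose at most $b$ tasks meet any node. Colour each task by the level of its upper node modulo 3, together with its index among the tasks with that upper node. Number these colours $0,\dots,3b-1$.

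**Construction 1 (the model $\mathcal H(y)$, for $m=n\ge25b$).** The root runs a clock $\phi_t\in\mathbb Z_{9b}$, which advances by one with probability $q=1/(8m^2)$ and otherwise stays. A task of colour $j$ has *send* phase $3j+1$ and *check* phase $3j+2$.

A *plain* state consists of the phase and a payload. It is emitted without noise and is kept while the clock stays. A *register* state is a pair $(\rho,s)$ with $s\in S$. It is emitted as $(\rho,x)$ with $x\sim\nu_{\theta_\rho s}$. Each node is plain with a blank payload, except as follows. Here $v=\pi(u)$.

1. **Calibration of $\rho$ on $(v,u)$.** On entering the send phase, $v$ takes a uniform key $k\in S$ as payload. At every step of this phase, $u$ draws a fresh state $(\rho,s)$ with $s\sim\nu_{\tau_0k/\theta_\rho}$.
2. **Test of $e$ on $(v,u)$.** On entering the send phase, $v$ takes a uniform key $k\in K_e$ as payload, and $u$ enters its register of $e$ for one step, with signs $s_5,\dots,s_8$. On entering the check phase, $v$ enters its register of $e$ for one step, with signs $s_1,\dots,s_4$. Given $k$, these signs are independent with means $\tau_ik_i/\theta_i$, where $k_{i+4}=k_i$.
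3. **Outcome of a test.** On entering the check phase, $u$ takes a payload $(h,\ell)$ with $h$ uniform in $[8]$ and $\ell\in\{\pm1\}$. If the previous state of $u$ is a register state, $\ell$ has mean $\frac1{32}\sum_ic_{hi}w_is_i\in[-\frac12,\frac12]$. Otherwise $\ell$ has mean zero.
4. **Padding.** On entering phase $0$, each node takes a uniform payload from a set whose size brings its number of states to $m$.
5. **Start.** At time 1 the phase and the payloads are uniform. A node is in a register state only if rule 1 requires it.

Before padding, a node has at most one state per phase and sixteen more per task. This is at most $25b$ states, so rule 4 is feasible.

**The hard system.** Suppose $\Delta\ge2$, and let $v_0$ be a child of the root whose subtree has $\Delta$ nodes. A depth-first tour of this subtree has $M=2(\Delta-1)$ steps. Place a path of registers $\rho_0,\dots,\rho_M$ along the tour, and write $y_{j,i}$ for the variables of $\rho_j$. Place the twin of $\rho_j$ with $\rho_{j+1}$, and the twin of $\rho_M$ with $\rho_{M-1}$.

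The first edge carries seven differences that vanish exactly when its eight variables are equal. For $2\le j\le M$, the $j$-th edge carries
$$y_{j,i}-y_{j-1,1}+\hat y_{j-1,2},\qquad i=1,\dots,4.\tag{3}$$
The last edge also carries the *final form* $y_{M,1}$. Let $y(\epsilon)$ be the assignment with $y_{0,1}=\epsilon$ at which every form except possibly the final one vanishes. Put $\mathcal H_\epsilon=\mathcal H(y(\epsilon))$.

### 3.2 Noise Cancellation beyond Sample Complexity

The construction has two further consequences, both proved in Appendix C.

**Application 1: Learning cannot be partitioned.** The algorithm of [15] learns $O^u$ from the path leading to $u$. In $\mathcal H_0$, the matrix $O^{v_0}$ is identifiable, but it stops being so if the observations of *any one descendant* of $v_0$ are withheld. This holds for sequences of every length.

**Application 2: Identifiability is hard to recognize.** Deciding whether a THS-HMM with rational parameters is identifiable is coNP-hard. This holds even when $m=n=900$, $d=O(\log D)$, every $O^u$ is the identity, and $\sigma_2\ge1/(2m^2)$.

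### 3.3 Performance Limits and Guarantees

We recall the two conditions of [15].

**Assumption 1 (node-wise).** For every $u$, both $O^u$ and $P^{u,u}_{1,2}$ have rank $m$.

**Assumption 2 (path-wise).** For every root-to-node path $H$, the matrix $P^{H,H}_{1,2}$ has rank $m^{|H|}$.

Our theorems replace Assumption 2 by identifiability.

**Theorem 1 (Lower Bound).** *Let $G$ be any tree with $\Delta\ge2$ and at most $a$ children per node, where $a\ge2$. Let $m=n\ge225a^2$. For $0\le\epsilon\le10^{-5}$, the model $\mathcal H_\epsilon$ is identifiable and satisfies Assumption 1 with*
$$\sigma_1\ge0.999,\qquad \sigma_2,\ \pi_{\min}\ge\frac1{2m^2}.$$
*For $\epsilon>0$ we have $\operatorname{dist}(\mathcal H_0,\mathcal H_\epsilon)>2\epsilon$. Any test that distinguishes these two models from $N$ independent sequences of length $L$, with success probability at least $3/4$ under each, needs*
$$NL\ \ge\ \tfrac12\,(1/\epsilon)^{4^{\Delta-1}}.$$
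*The same bound holds for estimation to accuracy $\epsilon$. All conclusions also hold for sequences in the steady state.*

On a complete binary tree, $\Delta=2^{d-1}-1$, so the bound is triply exponential in $d$. No parameter of $\mathcal H_0$ shrinks with the tree: its entries are rationals with denominators bounded in terms of $m$.

**Theorem 2 (Upper Bound).** *There is an absolute constant $C$ with the following property. Let $D\ge2$ and $n\ge m\ge2$. Let $\mathcal H^*$ be identifiable and satisfy Assumption 1, and put*
$$\kappa=\min\{2^{n^{Cd}},\,2^{n^C\Delta}\}.$$
*Then there is a constant $C_*$, depending on $\mathcal H^*$, such that every $m$-state model $\mathcal H$ on $G$ satisfies*
$$\operatorname{dist}(\mathcal H,\mathcal H^*)^\kappa\le C_*\|P_{\mathcal H}-P_{\mathcal H^*}\|_1.$$
*The sample exponent of $\mathcal H^*$ is at most $2\kappa$. The minimum-distance estimator reaches accuracy $\epsilon$ with probability $3/4$ from $O(\epsilon^{-2\kappa})$ triples.*

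**Corollary 1.** *Consider the supremum of the sample exponents of identifiable models with $m=n$ that satisfy Assumption 1.*

1. *For fixed $a\ge2$ and $m\ge225a^2$, it is $2^{\Theta(\Delta)}$ on every tree allowed in Theorem 1.*
2. *For $m\ge900$ and $d\ge3$, it is $2^{m^{\Theta(d)}}$ over trees of depth $d$, with absolute implied constants.*

Both parts follow from the two theorems. For the lower bound in part 2, take the complete $a$-ary tree with $a=\lfloor\sqrt m/15\rfloor$, which has $\Delta-1\ge a^{d-2}$.

Theorem 2 controls the exponent only, and gives no bound on $C_*$ or on running time. We have not optimized the number of states in Theorem 1. Its models have zero transition probabilities, and we leave open whether the bound persists for strictly positive transitions.

## References

[1] K. Abraham, Z. Naulet and E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936.

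[2] M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is ∃ℝ-complete. *STOC*, 2018.

[3] S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. *Forum of Mathematics, Sigma*, 2024.

[4] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

[5] J. Biesinger, Y. Wang and X. Xie. Discovering and mapping chromatin states using a tree hidden Markov model. *BMC Bioinformatics*, 2013.

[6] M. Casanellas, M. Garrote-López and P. Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472.

[7] J. Dörfler, B. van der Zander, M. Bläser and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528.

[8] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

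[9] D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *COLT*, 2009.

[10] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[11] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 1999.

[12] M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

[13] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

[14] V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. *NIPS*, 2017.

[15] C. Zhang, J. Song, K. C. Chen and K. Chaudhuri. Spectral learning of large structured HMMs for comparative epigenomics. arXiv:1506.01744.

[16] M. Zubia and N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104.

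## Appendix A: Additional Notation

Let $B_\theta$ be the $16\times16$ matrix whose column $s$ is $\nu_{\theta s}$. It is symmetric, and its eigenvalues are the products $\prod_{i\in I}\theta_i$ for $I\subseteq[4]$. Also $B_\theta\nu_\mu=\nu_{\theta\mu}$. In $\mathcal H(y)$, the matrix $O^u$ is the direct sum of an identity matrix and the blocks $B_{\theta_\rho}$ of the registers at $u$.

We view vectors in $\mathbb R^S$ as functions of $x\in S$, and write $X_i$ for multiplication by $x_i$. A *visit* to a task is a maximal time interval during which the clock is in the task's two phases.

## Appendix B: Main Lemmas

### B.1 Shared Register Lemmas

**Lemma 1.** *Construction 1 defines a THS-HMM on $G$, and this process converges to a steady state.*

*Proof.* The root is always plain, so it knows the phase. The rule for any other node $u$ at time $t$ uses only $z^u_{t-1}$, $z^{\pi(u)}_t$ and $(\phi_{t-1},\phi_t)$. We show that the two states determine the two phases.

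The tasks that meet $u$ or $\pi(u)$ have their upper nodes among $u$, $\pi(u)$ and $\pi(\pi(u))$, so they have distinct colours. Phases of different colours are never adjacent. A register is used in one phase of each of its tasks, so no two phases in which it is used are adjacent.

If both states are plain, they show the phases. If exactly one is plain, it leaves two adjacent candidates for the other phase, and the register is used in only one of them. If both are register states, the two phases have the same colour, so they belong to one task involving both registers. That task is unique because the graph is simple. The phases are then its send and check phases.

This defines $T^u$ on all pairs of states that occur. On other pairs, let it be uniform. At time 1 a register state occurs only during its own calibration. Every state therefore determines the phase, and rule 5 factors into conditionals $W^u$.

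In phase 3 all nodes are blank. This joint state has a self-loop and can be reached from every joint state that occurs, which gives convergence. ∎

**Lemma 2.** *From rule 5 or in the steady state, $\mathcal H(y)$ has $\sigma_1\ge0.999$ and $\sigma_2,\pi_{\min}\ge1/(2m^2)$.*

*Proof.* First, $\sigma_m(O^u)\ge\tau_0^4>0.999$. Let $J$ be the joint probability matrix of $(z^u_1,z^u_2)$. Let $J_0$ be this matrix under rule 5, conditional on $\phi_1=\phi_2$.

The matrix $J_0$ is block diagonal. Each plain state has a diagonal entry of at least $1/(9bm)\ge m^{-2}$. The block of a register $\rho$ is $\frac1{144b}BB^\top$ with $B=B_{\tau_0\mathbf 1/\theta_\rho}$. Its least eigenvalue is at least $\tau_0^8/(144b)\ge m^{-2}$. Hence $\sigma_m(J_0)\ge m^{-2}$.

In the steady state, conditioning on $\phi_0=\phi_1=\phi_2$ also gives $J_0$. Here we use that outcomes are marginally uniform, because $K_e=-K_e$. In both cases $J=(1-r)J_0+rJ'$, where $r\le2q$ and $J'$ is a probability matrix. Since $\|J'\|\le1$,
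$$\sigma_m(J)\ge(1-2q)m^{-2}-2q\ge0.7\,m^{-2}.$$
The bound on $\sigma_2$ follows from $P^{u,u}_{1,2}=O^uJ(O^u)^\top$. Each $P(z^u_2=i)$ is a column sum of $J$, and so is at least $\sigma_m(J)$. ∎

### B.2 Noise Cancellation Lemmas

Consider a test in which $u$ is in its register state just before the check phase. Let $x_1,\dots,x_8$ be the observed signs. Given $k$, they are independent with means $\tau_ik_i$. By (1),
$$\mathbb E[\ell\mid k,x,h]=\frac1{32}\sum_{i=1}^8c_{hi}(x_i+F_ik_i).\tag{4}$$
On a twin edge the terms $c_{hi}F_ik_i$ cancel. On any other edge they sum to $k_1$ times the $h$-th form.

**Lemma 3.** *From rule 5 or in the steady state, the laws of $L$ consecutive observation vectors under $\mathcal H(y)$ and $\mathcal H(y')$ have KL divergence at most $L\|\Phi(y)-\Phi(y')\|_2^2$.*

*If $\Phi(y)$ and $\Phi(y')$ differ only on tests whose lower node is $u$, then the observations at the nodes other than $u$ have the same law in both models.*

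*Proof.* Condition on the entire clock path, whose law does not depend on $y$. The observations split into blanks, padding, and independent blocks, one for each visit to each task.

Within a block, the joint law of the key, the observed register signs and $h$ does not depend on $y$. Only the conditional law of $\ell$ does, through (4). Since $\ell$ is seen only at the lower node, the second claim follows.

Signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have KL divergence at most their $\chi^2$ divergence, which is at most $\frac43(\mu-\mu')^2$. By (4), one visit therefore contributes at most the sum of the squared differences of its forms. At most $L$ visits to each task meet any window of length $L$. The chain rule and data processing give the bound for every such window.

The steady state is a limit of windows, so the bound holds there by lower semicontinuity. ∎

The next lemma is the converse. The competing model in it is arbitrary, and is not assumed to have a clock or product noise.

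**Lemma 4.** *Suppose an $m$-state THS-HMM $\tilde{\mathcal H}$ on $G$ has the same triple law as $\mathcal H(y)$. Then, up to relabelling, its observation matrices are those of some $\mathcal H(\tilde y)$ with $\Phi(\tilde y)=\Phi(y)$.*

*This remains true if $\mathcal H(y)$ is in the steady state and $\tilde{\mathcal H}$ has an arbitrary initial joint law.*

*Proof.* **(1) Block structure.** Given any event defined by the other observations, the law of $x^u_2$ is a mixture of columns of $\tilde O^u$.

For a plain symbol $p$, the event $x^u_1=x^u_3=p$ has positive probability and forces $x^u_2=p$. So some column is the point mass at $p$.

Now let $\rho$ be a register at $u$, and condition on the parent showing the calibration key $k$ for $\rho$ at time 2. Then $x^u_2$ has law $\nu_{\tau_0k}$ on the symbols of $\rho$. Some column in this mixture is supported on those symbols and puts mass at least $1-2\cdot10^{-4}$ on $(\rho,k)$.

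We have found $m$ distinct columns. After relabelling, $\tilde O^u$ is therefore the direct sum of an identity matrix and one block $\tilde B$ per register. Each $\nu_{\tau_0k}$ is a mixture of columns of $\tilde B$, and $\|\tilde B-I\|_{1\to1}\le4\cdot10^{-4}$.

It follows that $\tilde B$ is invertible with $\|\tilde B^{-1}-I\|_{1\to1}<1/256$. For $\tau\in\{\frac12,\frac13\}^4$, all entries of $\nu_{\tau k}$ are at least $1/256$. Hence $\tilde B^{-1}\nu_{\tau k}$ is strictly positive.

**(2) The constraint from a test.** Fix a test of $e$ on $(v,u)$. Using the block $\tilde B$ and the vector $\tau$ of its upper register, define
$$g_i(s,k)=\frac{(\tilde B^{-1}X_i\nu_{\tau k})(s)}{(\tilde B^{-1}\nu_{\tau k})(s)},\qquad i=1,\dots,4.$$
Define $g_5(s',k),\dots,g_8(s',k)$ in the same way from its lower register.

Consider the event that $x^v_2$ shows the key $k$, that $x^v_3$ and $x^u_2$ show the two registers with signs $x_1,\dots,x_8$, and that $x^u_3$ shows $(h,\ell)$. Its probability is a positive constant times
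$$\Big(1+\frac\ell{32}\sum_ic_{hi}(x_i+F_ik_i)\Big)\prod_{i=1}^8\frac{1+\tau_ik_ix_i}2.$$
Applying the two inverse blocks gives the corresponding hidden probabilities in $\tilde{\mathcal H}$. Thus, given $k$, $h$ and the hidden register states $s,s'$, the mean of $\ell$ is (4) with each $x_i$ replaced by $g_i$. All these conditioning events have positive probability by step (1).

In any THS-HMM, $z^u_3$ is independent of $z^v_2$ given $(z^u_2,z^v_3)$. So for all $h,s,s'$,
$$\sum_{i=1}^8c_{hi}(g_i+F_ik_i)\quad\text{does not depend on }k\in K_e.\tag{5}$$

**(3) Twins force product noise.** On a twin edge, (5) says that $g_i(s,k)-g_{i+4}(s',k)$ does not depend on $k\in S$. Fixing $s'$ gives
$$g_i(s,k)=\mu_i(s)+\lambda_i(k)$$
for some functions $\mu_i,\lambda_i$. The same holds at the lower register by fixing $s$, so what follows applies to every block $\tilde B$.

Let $A=B_{\mathbf 1/2}$, $M_i=\operatorname{diag}(\mu_i)$ and $\Lambda_i=\operatorname{diag}(\lambda_i)$. The last display reads $\tilde B^{-1}X_iA=M_i\tilde B^{-1}A+\tilde B^{-1}A\Lambda_i$, or
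$$Z_i:=X_i-A\Lambda_iA^{-1}=\tilde BM_i\tilde B^{-1}.$$
The $Z_i$ therefore commute, and the columns of $\tilde B$ are common eigenvectors.

The matrix $Y_i=A^{-1}X_iA$ acts on coordinate $i$ alone, as
$$\frac14\begin{pmatrix}5&3\\-3&-5\end{pmatrix}.$$
For $i\ne j$, commutation of $Z_i$ and $Z_j$ gives $[Y_i,\Lambda_j]=[Y_j,\Lambda_i]$. Take the entry $(k,k')$, where $k'$ differs from $k$ only in coordinate $i$. The right side is zero and the left side is $\pm\frac34(\lambda_j(k')-\lambda_j(k))$. Hence $\lambda_j$ depends only on $k_j$. After moving a constant into $\mu_j$, we may write $\lambda_j(k)=-f_jk_j$.

Now $Z_j$ acts on coordinate $j$ alone, by
$$1\mapsto(1+f_j/2)\,x_j,\qquad x_j\mapsto1+2f_j.$$
These two coefficients cannot both vanish. This two-dimensional operator is therefore not scalar, and its eigenspaces are lines. So each column of $\tilde B$ is a product function. Being a probability vector, it equals some $\nu_\omega$.

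The eigenvector equation is $\omega_j^2(1+2f_j)=1+f_j/2$. It forces $1+2f_j\neq0$, so $|\omega_j|$ has the same value $\tilde\theta_j$ for all columns. Since column $s$ is concentrated on $s$, we get $\tilde B=B_{\tilde\theta}$. Since $\nu_{\tau_0k}$ is a mixture of these columns, $\tilde\theta\in[\tau_0,1]^4$.

**(4) The forms agree.** Let $\tilde w_i,\tilde F_i$ be the quantities in (1) for $\tilde\theta$. In vector form, (1) says
$$B_{\tilde\theta}\big(\tilde w_is_i\,\nu_{\tau k/\tilde\theta}\big)=(x_i+\tilde F_ik_i)\,\nu_{\tau k}.$$
Hence $g_i=\tilde w_is_i-\tilde F_ik_i$. Substituting in (5) and comparing $k=\mathbf 1$ with $k=-\mathbf 1$ gives
$$\sum_ic_{hi}\tilde F_i=\sum_ic_{hi}F_i.$$
On twin edges, this says that twins have equal $\tilde\theta$. On the other edges it says that $\Phi(\tilde y)=\Phi(y)$, where $\tilde y$ is defined by (2). ∎

## Appendix C: Putting Everything Together

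**Proof of Theorem 1.** The tour visits each node at most $a+1$ times. A node thus holds at most $a+1$ path registers and $a+2$ twins. It meets at most $(a+1)(2a+3)$ calibrations and $3(a+1)+(a+2)$ tests. The total is $2a^2+9a+8\le9a^2$, so we may take $b=9a^2$. Lemmas 1 and 2 give a valid model with the stated conditioning.

Let $f(y)=y^2/(1+y)$. This function is strictly increasing on $[0,y_0]$ and satisfies $0\le f(y)\le y^2$. By (3), the non-final forms vanish exactly at the assignments $y(\epsilon)$ with $0\le\epsilon\le y_0$. At $y(\epsilon)$, the final form equals the iterate $f^{\circ(M-1)}(\epsilon)$.

Hence $\Phi(\tilde y)=\Phi(y(\epsilon))$ implies $\tilde y=y(\epsilon)$. By Lemma 4, $\mathcal H_\epsilon$ is identifiable.

For $\epsilon>0$, let $\theta$ correspond to $\epsilon$ in (2). That formula gives $1-\theta>2\epsilon$. The matrix $O^{v_0}$ is the identity in $\mathcal H_0$ and has eigenvalue $\theta$ in $\mathcal H_\epsilon$, so the two matrices differ by more than $2\epsilon$. Both are within $0.001$ of the identity, so a nontrivial permutation makes them differ by at least $0.99$. This proves the claim about distance.

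Finally,
$$\|\Phi(y(\epsilon))-\Phi(y(0))\|_2^2\le\big(\epsilon^{2^{M-1}}\big)^2=\epsilon^{4^{\Delta-1}}.$$
By Lemma 3, the two samples have KL divergence at most $NL\,\epsilon^{4^{\Delta-1}}$. A successful test needs total variation distance at least $1/2$, and so divergence at least $1/2$ by Pinsker's inequality. An estimator of accuracy $\epsilon$ gives such a test by choosing the nearer model. ∎

**Proof of Application 1.** Let the tour first enter a proper descendant $u$ of $v_0$ at step $j$. Fix $\epsilon>0$. Let $y$ agree with $y(\epsilon)$ on $\rho_0,\dots,\rho_{j-1}$ and vanish on the later registers.

Then $\Phi(y)$ vanishes except on the $j$-th edge, whose lower node is $u$. By Lemma 3, $\mathcal H(y)$ and $\mathcal H_0$ have the same observed law away from $u$. Their matrices $O^{v_0}$ differ under every permutation. ∎

**Proof of Application 2.** We reduce from the NP-complete problem Partition [10]. It asks whether given rationals $\omega_1,\dots,\omega_p\in(0,1]$ admit signs with $\sum_j\pm\omega_j=0$.

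Take a path of registers numbered $0,\dots,2p$, with variables $(\eta_i,\alpha_i,\beta_i,\gamma_i)$. For each $i=2j-1$, impose on the edge $\{i-1,i\}$ the equations
$$\eta_i=\eta_{i-1},\qquad \alpha_i+\beta_i=\eta_i,\qquad \gamma_i=\gamma_{i-1}+\omega_j(\alpha_i-\beta_i).$$
On the edge $\{i,i+1\}$, impose
$$\hat\eta_{i+1}=\hat\eta_i,\qquad \hat\alpha_i+\hat\beta_i=\hat\eta_i,\qquad \gamma_{i+1}=\gamma_i.$$
Use spare forms to require $\gamma_0=\gamma_{2p}=0$, and $\alpha_i=\beta_i=0$ for even $i$.

In a solution all $\eta_i$ have a common value $\eta$. If $\eta=0$, every variable vanishes. If $\eta>0$, strict subadditivity of $y/(1+y)$ on positive arguments forces $\{\alpha_i,\beta_i\}=\{0,\eta\}$ for odd $i$. A nonzero solution therefore exists exactly when the signs do.

Place the path and its twins as in Section 3.1, along an initial part of the tour of a complete binary tree with $O(p)$ nodes. Then $b=36$ and $m=900$ suffice, and $\mathcal H(0)$ can be written down in polynomial time. By Lemmas 3 and 4, it is identifiable exactly when the signs do not exist. ∎

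## Appendix D: Proof of Theorem 2

**(1) Localization.** Write $P^*=P_{\mathcal H^*}$. The parameter space is compact and $\mathcal H^*$ is identifiable. So $\|P_{\mathcal H}-P^*\|_1$ is bounded away from zero whenever $\operatorname{dist}(\mathcal H,\mathcal H^*)$ is. It suffices to treat models that satisfy $\|O^u-O^{*u}\|_F\le r$ for all $u$ after relabelling, where $r=\frac12\min_u\sigma_m(O^{*u})$.

In this region every $O^u$ has rank $m$. A nontrivial column permutation moves $O^{*u}$ by more than $r$, so here $P_{\mathcal H}=P^*$ implies $O^u=O^{*u}$ for all $u$.

Let $\Psi^u$ be the pseudoinverse of $O^u$, defined by $(O^u)^\top O^u\Psi^u=(O^u)^\top$. The block $\xi_u=(O^u,\Psi^u,T^u,W^u)$ has at most $p=4n^3$ entries. It ranges over a compact set described by polynomials of degree at most 3.

**(2) Equations along the edges.** Order the $3D$ sites $(u,t)$ by time, and within each time from the root down. For a site $j$, let $\operatorname{pa}(j)$ be its at most two parents, and let $T_j$ be its factor $T^u$ or $W^u$.

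For a law $P$ of triples, let $P_{\le j}$ and $P_{<j}$ be its marginal tensors. Write $\Psi_I$ for applying the appropriate matrices $\Psi^u$ along the axes in $I$. Define $O_I$ in the same way. Consider, for all $j$, the equations
$$O_{\{j\}}\Psi_{\{j\}}P=P,\qquad \Psi_{\{j\}\cup\operatorname{pa}(j)}P_{\le j}=T_j\cdot\Psi_{\operatorname{pa}(j)}P_{<j},\tag{6}$$
where the last product is entrywise.

These equations hold for $P=P_{\mathcal H}$, because applying $\Psi$ to an axis replaces its observation by its hidden state. Conversely, suppose they hold for a law $P$. Applying $\Psi$ to the remaining axes of the second equation gives $\Psi_{\rm all}P=\prod_jT_j$ by induction. The first equation then gives $P=O_{\rm all}\Psi_{\rm all}P=P_{\mathcal H}$.

Set $P=P^*$ in (6), and let $R_1,R_2,\dots$ be the entries of the differences between the two sides. Each $R_i$ has degree at most 3 and involves only $\xi_u$ and $\xi_{\pi(u)}$ for one node $u$. They all vanish exactly when $P_{\mathcal H}=P^*$. Since (6) is linear in $P$ and the blocks are bounded,
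$$\max_i|R_i|\le C_1\|P_{\mathcal H}-P^*\|_1.\tag{7}$$

**(3) Elimination along the tree.** Fix a node $u_0$, and let
$$\Sigma=\big\{(\epsilon,\eta):\ \exists\,\xi\ \text{ with }\max_i|R_i|\le\eta\ \text{ and }\ \|O^{u_0}-O^{*u_0}\|_F^2\ge\epsilon^2\big\}.$$
This set is closed. It has no point with $\epsilon>0$ and $\eta\le0$.

Use Theorem 3 to eliminate the blocks from the leaves upward, keeping $\epsilon$ and $\eta$ free. Eliminating the subtree of $u$ leaves a formula in $(\xi_{\pi(u)},\epsilon,\eta)$. Conjoining the formulas of siblings does not raise the degree. After $d$ rounds, $\Sigma$ is described by polynomials of degree at most $3^{(c_0p)^d}$.

Alternatively, eliminate each subtree below the root in one step, and then the root. This gives degree at most $3^{(c_0p)^2\Delta}$. For a suitable $C$, the smaller of the two bounds is at most $\kappa$.

**(4) The inequality.** Take a model with $\epsilon=\|O^{u_0}-O^{*u_0}\|_F>0$. Let $\eta_0>0$ be least with $(\epsilon,\eta_0)\in\Sigma$. By (7), $\eta_0\le C_1\|P_{\mathcal H}-P^*\|_1\le 2C_1$.

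The point $(\epsilon,\eta_0)$ lies on the boundary of $\Sigma$. So one of the finitely many nonzero polynomials $Q$ describing $\Sigma$ vanishes there. After dividing $Q$ by a power of $\eta$, we may assume that $Q(\cdot,0)$ is a nonzero polynomial of degree at most $\kappa$. For all small enough $\epsilon$,
$$c_1\epsilon^\kappa\le|Q(\epsilon,0)|=|Q(\epsilon,0)-Q(\epsilon,\eta_0)|\le C_2\eta_0,$$
with positive constants that work for all these polynomials. Compactness handles larger $\epsilon$. Taking the maximum over $u_0$ proves the inequality in the theorem.

**(5) Samples.** Under any model, the empirical law $\hat P$ of $N$ triples has expected $\ell_1$ error at most $\sqrt{n^{3D}/N}$. With $N=O(\epsilon^{-2\kappa})$, Markov's inequality makes this error at most $\epsilon^\kappa/(2C_*)$ with probability at least $3/4$.

On this event, the test that accepts when $\|\hat P-P^*\|_1\le\epsilon^\kappa/(2C_*)$ is correct. If the data come from $\mathcal H^*$, a model $\hat{\mathcal H}$ minimizing $\|P_{\hat{\mathcal H}}-\hat P\|_1$ satisfies $\|P_{\hat{\mathcal H}}-P^*\|_1\le\epsilon^\kappa/C_*$. It therefore lies within distance $\epsilon$ of $\mathcal H^*$. ∎

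## Appendix E: Quantifier Elimination

We use the following case of [4, Theorem 14.16].

**Theorem 3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\varphi(\xi,\zeta)$ be a Boolean combination of sign conditions on finitely many real polynomials of degree at most $\delta$, where $\delta\ge2$ and $\xi\in\mathbb R^p$. Then $\exists\xi\,\varphi(\xi,\zeta)$ is equivalent to a quantifier-free formula in $\zeta$ whose polynomials have degree at most $\delta^{c_0p}$. This bound does not depend on the number of polynomials.*
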